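# SIDE LOBES IN LOCAL POLYNOMIAL CHANGE POINT ESTIMATION

Claude

*Autonomous unpublished manuscript*

Short Title: Side Lobes and Change Points

**Abstract**

A jump in a regression function can be located by maximizing the squared difference of two one-sided local polynomial fits. Loader (1996) stated that this estimate converges at rate $n^{-1}$ for every degree and a broad class of weight functions $K$. We ask for which weights this is true, with equally spaced data and normal errors. The answer depends on the side lobes of the response to a step, and there are counterexamples in every positive degree. Our main result is a sharp side lobe inequality. If $-1<\gamma\le 1/2$, $K$ has bounded support and $K(x)/x^\gamma$ is nonincreasing, then in each degree the highest side lobe is at most that of the truncated power $x^\gamma$. Loader's limit theorem therefore holds in all degrees for those of his weights with $K(x)/\sqrt x$ nonincreasing, and the exponent $1/2$ cannot be raised. For nonincreasing weights the best bound over all degrees is $-\min J_0\approx0.4028$.

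AMS *subject classifications.* Primary 62G08; secondary 42C05.
Key words and phrases. Change point, equivalent kernel, Gibbs phenomenon, orthogonal polynomials.

## 1 Introduction

Suppose we observe $Y_i=f(i/n)+\epsilon_i$, $1\le i\le n$, with independent $N(0,1)$ errors and
$$f(x)=f_0(x)+\Delta I(x\ge\tau).$$
The jump $\Delta\ne0$ is fixed, $f_0$ has Lipschitz constant at most $\beta$, and $\tau=m/n$ is a design point which stays in a compact subset of $(0,1)$. The bandwidth $h$ is such that $N=nh$ is an integer, $h\to0$ and $N/\log n\to\infty$.

A *weight* is a nonnegative integrable function $K$ on $[0,\infty)$ with bounded support and positive integral. We call it *admissible* if it meets the conditions of Loader (1996), which up to normalization are:

1. $K(0)>0$, and $K(x)=0$ for $x\ge1$.
2. $K$ is Lipschitz on $[0,\infty)$.

Fit a polynomial of degree $p$ to values $y_0,y_1,\dots$ by least squares with weights $K(j/N)$, and write the fitted value at $0$ as $\sum a_jy_j$. The estimate $\hat\tau$ maximizes the square of
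$$\hat\Delta_t=\sum_{j=0}^{N-1}a_j\,(Y_{nt+j}-Y_{nt-j-1})\tag{1}$$
over design points $t\in(h,1-h]$.

Let $Z_i$ be the two-sided random walk with $Z_0=0$ and independent $N(-\Delta^2/2,\Delta^2)$ steps away from the origin, and let $L$ be its maximizer. The property of interest is
$$\Big(n(\hat\tau-\tau),\ \frac{\hat\Delta_{\hat\tau}^2-\hat\Delta_\tau^2}{4a_0}\Big)\xrightarrow{\mathcal L}(L,Z_L).\tag{2}$$
The law of $L$ is the one found by Hinkley (1970) for parametric maximum likelihood. Theorems 1 and 2 of Loader (1996) assert the two marginal limits in (2) for every admissible $K$ and every $p$. The proof is given for $p=0$, and higher degrees are referred to the equivalent kernel. But the equivalent kernel changes sign when $p\ge1$, so the mean of $\hat\Delta_t$ oscillates on each side of $\tau$. We ask when the central peak is the highest one.

Let $\mathcal P_p$ be the polynomials of degree at most $p$. For any weight $K$, define $q\in\mathcal P_p$ and the *step response* $T$ by
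$$\int Kqr=r(0)\quad(r\in\mathcal P_p),\qquad T(x)=\int_x^\infty Kq.\tag{3}$$
Then $Kq$ is the equivalent kernel, and the mean of $\hat\Delta_{\tau\pm xh}$ is approximately $\Delta T(x)$. Since $q$ is orthogonal to $\mathcal P_{p-1}$ under $xK(x)\,dx$, it has simple zeros $0<u_1<\dots<u_p$. The response starts at $T(0)=1$, is nonincreasing up to $u_1$, and can change direction only at the $u_k$. Its highest side lobe is
$$\rho_p(K)=\max_{1\le k\le p}|T(u_k)|,\qquad \rho_0(K)=0.$$

**Theorem 1** *Fix an admissible $K$ and a degree $p$, and put $\rho=\rho_p(K)$.*

*(i) If $\rho<1$, then (2) holds.*

*(ii) If $\rho>1$, then in probability $|\hat\Delta_{\hat\tau}|\to\rho|\Delta|$, and the distance from $|\hat\tau-\tau|/h$ to the compact set $\{|T|=\rho\}\subset(0,1)$ tends to $0$.*

*(iii) If $\rho=1$ and $f_0$ is constant, then $n(\hat\tau-\tau)$ is not tight.*

The real problem is thus to bound $\rho_p(K)$. For $\gamma>-1$, let $\mathcal K_\gamma$ be the class of weights for which $K(x)/x^\gamma$ is nonincreasing on $(0,\infty)$. These classes grow with $\gamma$. Put $K_\gamma(x)=x^\gamma I(0<x<1)$ and
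$$G(\gamma)=\frac1{\Gamma(\gamma+1)}\int_0^{j_{\gamma+1}}(s/2)^\gamma J_{\gamma+1}(s)\,ds-1,$$
where $j_{\gamma+1}$ is the first positive zero of the Bessel function $J_{\gamma+1}$. The following is our main result.

**Theorem 2** *Let $-1<\gamma\le1/2$, $p\ge1$ and $K\in\mathcal K_\gamma$. Then*
$$\rho_p(K)\le\rho_p(K_\gamma)\le G(\gamma).$$
*The first inequality is an equality exactly when $K$ is almost everywhere a multiple of $x^\gamma I(0<x<b)$ for some $b$. The sequence $\rho_p(K_\gamma)$ is nondecreasing and tends to $G(\gamma)$.*

With $\operatorname{Si}$ the sine integral, three values of the constant are
$$G(-\tfrac12)=\tfrac2\pi\operatorname{Si}(\pi)-1\approx0.179,\qquad G(0)=-\min J_0\approx0.4028,$$
$$G(\tfrac12)=\tfrac2\pi\big(\operatorname{Si}(j_{3/2})-\sin j_{3/2}\big)-1\approx0.675.$$

**Theorem 3** *If $K$ is admissible and $K(x)/\sqrt x$ is nonincreasing, then (2) holds for every fixed $p$. If $\gamma>1/2$, then for each sufficiently large $p$ some admissible $K\in\mathcal K_\gamma$ has $\rho_p(K)>1$. If $\gamma\ge2$, such a weight exists for every $p\ge1$.*

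The bound $G(0)$ depends on neither the weight nor the degree, so both may change with the sample size.

**Theorem 4** *Let $K=K_n$ be nonincreasing admissible weights with $K_n(0)=1$ and a common Lipschitz constant $M$. Then (2) holds for any degrees $p=p_n$ such that $(p+1)^2(p+\log n)/N\to0$.*

We do not claim that this growth condition is the weakest possible.

## 2 Comparisons

Theorem 1(ii) already occurs for local linear fitting. For $K(x)=30x^4(1-x)$ on $[0,1]$ we have $q(x)=21-28x$ and
$$T(x)=1-126x^5+245x^6-120x^7,\qquad T(3/4)=-5381/4096\approx-1.31.$$
For small $\eta>0$, the admissible weight $(\eta+x^4)(1-x)_+$ has nearly the same response. The estimate then misses $\tau$ by about $0.75h$ and reports a jump of about $-1.31\Delta$, with the wrong sign. The weight $1-x^2$ in Loader's simulations has $\rho_1\approx0.283$ and is unaffected. Theorem 3 shows that it is safe in every degree, as are the triangular, biweight and tricube weights.

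The rate $n^{-1}$ itself is well established. Differences of one-sided smooths were studied by Müller (1992). Müller and Song (1997) and Gijbels, Hall and Kneip (1999) obtain the rate $n^{-1}$ by two-stage methods, and Grégoire and Hamrouni (2002) treat local linear fits with a random design. Our proof of Theorem 1(i) adapts Loader's argument for $p=0$. The new ingredient is the control of side lobes over a whole class of weights in every degree. Sidorenko and Riedel (2018) show that any kernel with the right moments and at most $p$ sign changes is the equivalent kernel of a nonnegative weight, so nonnegativity alone says little about their height.

Theorem 2 also applies to ordinary smoothing. Let $W$ be a symmetric weight with bounded support, nonincreasing in $|x|$. The centered fit of degree $2p$ or $2p+1$ has equivalent kernel $W(x)q(x^2)$, where $q$ belongs to $K(y)=y^{-1/2}W(\sqrt y)\in\mathcal K_{-1/2}$. Convolving this kernel with a unit step gives $T(x^2)/2$ on one side and $1-T(x^2)/2$ on the other. Hence *for every such weight and every degree, the overshoot is at most the Wilbraham–Gibbs constant* $G(-\frac12)/2\approx0.0895$. Radial weights in $d$ dimensions correspond in the same way to $\gamma=d/2-1$. Our threshold $\gamma=1/2$ is thus the dimension three of the Pinsky (1994) phenomenon in Fourier inversion.

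The closest analytic results concern classical weights. For the uniform weight, $T(x)$ is the Jacobi polynomial $P_{p+1}^{(0,-1)}(1-2x)$. Askey conjectured that each of its relative extrema increases in modulus with the degree. Wong and Zhang (1994) proved this, and Castillo and Hang (2026) extend it to a one-parameter Jacobi family. The monotonicity in $p$ in Theorem 2 is therefore known for $\gamma=0$; here it follows from the comparison between weights. Cullinan and Antu (2022) study limiting Gibbs constants for classical families. For general monotone weights, Szegő (1975, Theorem 7.2) bounds a single weighted orthogonal polynomial by its endpoint value. We know of no earlier sharp bound for the step response over such a class.

## 3 Proofs

Lemma 1 contains the probabilistic argument. Lemma 2 finds where a weight maximizing the $k$th side lobe can drop. Lemma 3 shows that for such a weight the preceding lobe is higher still, unless $k=1$. Throughout, $c$ and $C$ denote positive constants unless otherwise specified.

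**Lemma 1** *Let $a_j$, $j\ge0$, be any coefficients depending on $n$, with $a_j=0$ for $j\ge N$, $\sum a_j=1$, $a_0>0$ and $a_0\log n\to0$. Put $T_i=\sum_{j\ge i}a_j$. Suppose that for all large $n$,*
$$\sum_j a_j^2\le Ca_0,\qquad\sum_j(a_{j+1}-a_j)^2\le Ca_0^3,\tag{4}$$
$$|T_i|\le1-c\min(ia_0,1)\quad(i\ge0).\tag{5}$$
*Then the estimate defined by (1) satisfies (2).*

Call a weight *standard* if it is positive on $(0,1)$ and zero beyond. Every member of $\mathcal K_\gamma$ is a dilation of a standard one. By (3) and Fubini's theorem, $\int Tr=0$ for $r\in\mathcal P_{p-1}$, so $T$ changes sign at least $p$ times. Since it can change direction only at the $u_k$,
$$A_k(K):=(-1)^kT(u_k)>0\qquad(1\le k\le p).$$
For a standard weight put $u_0=0$ and $u_{p+1}=1$. Then $T$ has exactly $p$ zeros in $(0,1)$, one zero $t_k$ in each $(u_{k-1},u_k)$, $k\le p$. The $A_k$ are unchanged when $K$ is dilated or multiplied by a constant. They are continuous under $L^1$ convergence of weights supported in $[0,1]$.

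Let $K=x^\gamma w\in\mathcal K_\gamma$ be standard. A *competitor* is a standard $x^\gamma\tilde w\in\mathcal K_\gamma$ such that, on $(0,1)$, $\tilde w-w$ is bounded and $\inf w\le\tilde w\le\sup w$.

**Lemma 2** *Let $\gamma>-1$ and $1\le k\le p$. If no competitor has a larger $A_k$ than $K=x^\gamma w$, then $w$ is a step function whose jumps in $(0,1)$ lie in $\{u_1,\dots,u_{k-1}\}$.*

**Lemma 3** *Let $-1<\gamma\le1/2$ and $2\le k\le p$. If $K=x^\gamma w\in\mathcal K_\gamma$ is standard and $w$ is a step function whose jumps in $(0,1)$ lie in $\{u_1,\dots,u_{k-1}\}$, then $A_k<A_{k-1}$.*

We deduce the theorems before proving the lemmas.

**Proof of Theorem 1:** The normal equations involve Riemann sums of Lipschitz functions. Hence, uniformly for $i,j\le N$,
$$a_j=N^{-1}(Kq)(j/N)+O(N^{-2}),\qquad T_i=T(i/N)+O(i/N^2).\tag{6}$$
As $q(0)=\int Kq^2>0$, we get $a_0\asymp1/N$ and (4).

If $\rho<1$, then $|T|<1$ on $(0,1]$ and $T'(0)<0$. So $|T(x)|\le1-cx$ on $[0,1]$, which gives (5), and Lemma 1 proves (i).

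The step contributes exactly $\Delta T_{|i|}$ to $D_i:=\hat\Delta_{\tau+i/n}$. Uniformly in $i$, the trend contributes $O(h)$ and the noise contributes $O_p((\log n/N)^{1/2})$. Thus $\max_i|D_i-\Delta T(|i|/N)|\to0$ in probability, and (ii) follows.

For (iii), choose $k$ with $A_k=1$ and let $i=\lfloor Nu_k\rfloor$. By (6), the normal variable $(-1)^kD_i-D_0$ has mean $O(1/N)$. Let $b$ be the right end of the support of $K$. Observations $Y_{m+j}$ with $j>Nb$ do not enter $D_0$, so the variance is at least $N^{-1}\big(\int_{b-u_k}^b(Kq)^2+o(1)\big)\ge c/N$. For fixed $j$, on the other hand, (4) and (6) give $D_j-D_0=O_p(1/N)$. Therefore $\limsup\Pr(n|\hat\tau-\tau|\le R)\le1/2$ for every $R$. □

**Proof of Theorem 2:** Fix $\delta\in(0,1)$ and consider the standard weights $x^\gamma w$ with $w:(0,1)\to[\delta,1]$ nonincreasing. By Helly's theorem they form a compact set in $L^1$, so $\rho_p$ has a maximizer. Choose $k$ such that $A_k=\rho_p$ at this maximizer. No competitor has a larger $A_k$, so Lemma 2 applies. Lemma 3 then rules out $k\ge2$. Hence $k=1$, $w$ is constant, and the maximum is $\rho_p(K_\gamma)=A_1(K_\gamma)$.

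By truncating $w$ above and below, every standard member of $\mathcal K_\gamma$ is an $L^1$ limit of multiples of such weights. This proves the first inequality. A weight giving equality maximizes $\rho_p$ over $\mathcal K_\gamma$, and the same use of Lemmas 2 and 3 shows that its $w$ is constant on its support.

Next we show that, for every $\gamma>-1$,
$$\sup_{\mathcal K_\gamma}\rho_{p+1}\ge\sup_{\mathcal K_\gamma}\rho_p.\tag{7}$$
Given $K\in\mathcal K_\gamma$, put $\tilde K=K+B^{-2p-2-\gamma}x^\gamma I(0<x<B)\in\mathcal K_\gamma$. This adds $B^{i+j-2p-1}/(i+j+\gamma+1)$ to entry $(i,j)$ of the moment matrix, $0\le i,j\le p+1$. As $B\to\infty$, the additions with $i,j\le p$ vanish, the last diagonal entry diverges, and the other entries stay bounded. The inverse therefore tends to the inverse moment matrix of $K$ for degree $p$, bordered by zeros. So the polynomial (3) for $(\tilde K,p+1)$ converges to the one for $(K,p)$. It has a zero tending to each $u_k$, and the responses converge locally uniformly. This proves (7). In particular $\rho_p(K_\gamma)$ is nondecreasing when $\gamma\le1/2$.

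For $K_\gamma$, formula (4.5.3) of Szegő (1975) gives
$$q(x)=\frac{\Gamma(p+\gamma+2)}{\Gamma(\gamma+1)\,p!}\,P_p^{(\gamma+1,0)}(1-2x).$$
The Mehler–Heine formula (Szegő 1975, Theorem 8.1.1) states that $p^{-\alpha}P_p^{(\alpha,0)}(1-s^2/(2p^2))\to(s/2)^{-\alpha}J_\alpha(s)$, locally uniformly in complex $s$. Hence $2p\sqrt{u_1}\to j_{\gamma+1}$ and, locally uniformly in $y\ge0$,
$$T\Big(\frac{y^2}{4p^2}\Big)\to1-\frac1{\Gamma(\gamma+1)}\int_0^y(s/2)^\gamma J_{\gamma+1}(s)\,ds.\tag{8}$$
Thus $A_1(K_\gamma)\to G(\gamma)$. □

**Proof of Theorem 3:** Since $\operatorname{Si}\le\operatorname{Si}(\pi)<2$, we have $G(\frac12)<6/\pi-1<1$. The first statement follows from Theorems 1 and 2.

Formula (8) holds for all $\gamma>-1$. Its integrand is $s^{\gamma-1/2}(c\cos(s-\theta)+O(1/s))$ for a constant $\theta$. For $\gamma>1/2$ the limit in (8) is therefore unbounded. As $\sup|T|=\max(1,\rho_p)$, it follows that $\rho_p(K_\gamma)\to\infty$.

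For $\gamma=2$ and $p=1$, the weight $K_\gamma$ has $q=48-60x$ and $T(4/5)=-131/125$. By (7), $\sup_{\mathcal K_2}\rho_p>1$ for all $p\ge1$.

Finally, for $\gamma>0$ any standard $x^\gamma w\in\mathcal K_\gamma$ is an $L^1$ limit of weights $\max(x,\eta)^\gamma\tilde w(x)$, where $\eta>0$ and $\tilde w$ is Lipschitz, nonincreasing and zero on $[1,\infty)$. These are admissible and lie in $\mathcal K_\gamma$. Continuity of $\rho_p$ completes the proof. □

**Proof of Theorem 4:** Put $w_j=K(j/N)$ and $\bar K(x)=w_{\lfloor x\rfloor}$, so that $\bar K\in\mathcal K_0$. Let $\bar q,\bar T$ be given by (3) for $\bar K$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\bar K)$. Set
$$\kappa=\bar q(0)=\|\bar q\|^2=\max_{r\in\mathcal P_p}r(0)^2/\|r\|^2.$$
For Lebesgue measure on $[0,b]$ this maximum is $(p+1)^2/b$. Since $\frac12I(x\le N/(2M))\le\bar K\le I(x\le N)$,
$$(p+1)^2/N\le\kappa\le4M(p+1)^2/N.$$

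We first prove the Markov inequality
$$\|r'\|\le\kappa\|r\|\qquad(r\in\mathcal P_p)\tag{9}$$
by bounding a Hilbert–Schmidt norm, a familiar device for such inequalities (compare Mirsky 1983). In the orthonormal polynomial basis, differentiation is a strictly triangular matrix $\mathbf D$. Integration by parts gives $\mathbf D+\mathbf D^T=\mathbf E-\mathbf F$, where $\mathbf E$ and $\mathbf F$ represent the nonnegative forms $\int rs\,d(-\bar K)$ and $r(0)s(0)$. So $\operatorname{tr}\mathbf E=\operatorname{tr}\mathbf F=\kappa$, and
$$2\|\mathbf D\|_{HS}^2=\operatorname{tr}(\mathbf E-\mathbf F)^2\le\operatorname{tr}\mathbf E^2+\operatorname{tr}\mathbf F^2\le2\kappa^2.$$

Let $[r,s]=\sum w_jr(j)s(j)$. By (9),
$$|[r,s]-\langle r,s\rangle|\le\int\bar K|(rs)'|\le2\kappa\|r\|\|s\|.$$
We have $a_j=w_jq_n(j)$, where $[q_n,r]=r(0)$ on $\mathcal P_p$. The last display gives $\|q_n-\bar q\|\le2\kappa\|q_n\|$. Hence $a_0=[q_n,q_n]\sim\|q_n\|^2\sim\kappa$, so $a_0\log n\to0$, and
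$$|T_i-\bar T(i)|\le\int\bar K\big(|q_n'|+|q_n-\bar q|\big)=O\big((\kappa^3N)^{1/2}\big)=O\big((p+1)^3/N\big)\to0.\tag{10}$$

For (4), first $\sum a_j^2\le[q_n,q_n]=a_0$. Next,
$$a_{j+1}-a_j=w_{j+1}\big(q_n(j+1)-q_n(j)\big)-(w_j-w_{j+1})q_n(j).$$
The first terms have sum of squares at most $\|q_n'\|^2=O(\kappa^3)$. By summation by parts, the second terms have sum of squares at most
$$\frac MN\sum(w_j-w_{j+1})q_n(j)^2\le\frac MN\big(a_0^2+2\|q_n\|\|q_n'\|\big)=O(\kappa^3).$$

By (4), $|a_j-a_0|\le(Cja_0^3)^{1/2}$. Thus $T_i\le1-ia_0/2$ for $i\le i_1=\lfloor1/(4Ca_0)\rfloor$. Theorem 2 gives $\bar T\ge-G(0)$, and $\bar T(i)\le\max(\bar T(i_1),G(0))$ for $i\ge i_1$. Together with (10) these bounds give (5), and Lemma 1 applies. □

We turn to Lemmas 1–3. For a standard weight, write $d\mu=K\,dx$. Let $\ell_0,\dots,\ell_p$ be the Lagrange polynomials for the nodes $u_0,\dots,u_p$, and put $\lambda_j=\int\ell_j\,d\mu$. Division by $xq$ gives the Gauss–Radau formula
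$$\int r\,d\mu=\sum_{j=0}^p\lambda_jr(u_j)\qquad(r\in\mathcal P_{2p}).\tag{11}$$
In particular $\lambda_j=\int\ell_j^2\,d\mu>0$ and $\lambda_0q(0)=1$. The next two lemmas count signs in the manner of the Chebyshev–Markov–Stieltjes inequalities. Neither needs monotonicity of the weight.

**Lemma 4** *Let $K$ be standard and $1\le k\le p$. Let $P$ be the projection of $I(x>u_k)$ on $\mathcal P_p$ in $L^2(\mu)$, and put*
$$e=I(x>u_k)-P,\qquad g=(-1)^kqe.$$
*Counting multiplicity, $e$ has exactly one zero $z_j$ in each $(u_{j-1},u_j)$, $1\le j\le p$, and at most one in $(u_p,1]$. On $(u_{j-1},u_j)$ the successive signs of $g$ are $-,+$ if $j\le k$, and $+,-$ if $k<j\le p$. Also $g>0$ just to the right of $u_p$.*

**Proof:** By (11), the signed measure $\sigma_j=\ell_j\mu-\lambda_j\delta_{u_j}$ annihilates $\mathcal P_p$. It is carried by $p+2$ blocks: the intervals $(u_i,u_{i+1})$, $0\le i\le p$, and the point $u_j$. Taken from left to right, the blocks alternate in sign.

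The function $x\mapsto\sigma_j((x,1])$ is orthogonal to $\mathcal P_{p-1}$ under Lebesgue measure on $[0,1]$, so it changes sign at least $p$ times. It is monotone across each block. Consequently the $p+1$ tail masses, starting from the second, third, $\dots$, last block, strictly alternate. Each therefore has the sign of the block at which it starts.

By (11), $\lambda_jP(u_j)=\int P\ell_j\,d\mu=\int_{u_k}^1\ell_j\,d\mu$. Hence
$$\sigma_j((u_k,1])=-\lambda_je(u_j),\qquad\sigma_k([u_k,1])=-\lambda_ke(u_k+).$$
The first has the sign of $\ell_j$ on $(u_k,u_{k+1})$, and the second is negative. So $e(u_j)$ has sign $(-1)^{k-j+1}$ for $j\le k$ and sign $(-1)^{j-k}$ for $j>k$, and $e(u_k+)>0$.

Thus $e$ has an odd number of zeros in each $(u_{j-1},u_j)$, $j\le p$, and $P$ is not constant. Rolle's theorem, applied on each side of $u_k$, bounds the total number of zeros by $p+1$. This gives the counts. The signs of $g$ follow because $q$ has sign $(-1)^{j-1}$ on $(u_{j-1},u_j)$. □

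**Lemma 5** *Let $K$ be standard and $1\le k\le p$. If $y\le0$ or $y\in\{u_1,\dots,u_{k-1}\}$, then*
$$(-1)^k\int_{t_k}^1\frac{T(x)}{(x-y)^2}\,dx>0.$$

**Proof:** Put $U(t)=\int_t^1T(x)(x-y)^{-2}dx$ on $J=(\max(y,0),1)$. It suffices to show that $U$ has at least as many zeros in $J$ as $T$ has. Indeed $U(1)=0$, so by Rolle's theorem the two sets of zeros then strictly interlace. There is then a zero $t'>t_k$ of $U$ such that $T$ has sign $(-1)^k$ throughout $(t_k,t')$, and $U(t_k)$ has that sign.

If $y\le0$, extend $U$ by a constant to $(y,0]$. For $1\le j\le p$, Fubini's theorem gives
$$\int_y^1U(t)(t-y)^j\,dt=\frac1{j+1}\int_0^1T(x)(x-y)^{j-1}dx=0.$$
So $U$ changes sign at least $p$ times, and has at least $p$ zeros in $(0,1)$.

If $y=u_i$, then by (11) the measure
$$\sigma=\frac{q(x)}{x-y}\,\mu+\frac1y\,\delta_0-\lambda_iq'(y)\,\delta_y$$
annihilates $\mathcal P_{p+1}$. The continuous function $S(t)=\int(x-t)_+\,d\sigma(x)$ has $S(0)=S(1)=0$ and $S(y)=T(y)\ne0$. It is orthogonal to $\mathcal P_{p-1}$ on $[0,1]$, so it has at least $p$ zeros in $(0,1)$. For $t\in(0,1)\setminus\{y\}$,
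$$S-(t-y)S'=\int_{x>t}(x-y)\,d\sigma=T(t),\qquad\text{so}\qquad\Big(\frac S{t-y}\Big)'=-\frac T{(t-y)^2}.$$
Since $T$ has $i$ zeros in $(0,y)$ and $S(0)=0$, Rolle's theorem allows $S$ at most $i$ zeros there. Hence $U=S/(t-y)$ has at least $p-i$ zeros in $(y,1)$, which is the number that $T$ has. □

**Proof of Lemma 1:** By symmetry take $\Delta>0$. Write $D_i=\hat\Delta_{\tau+i/n}=\Delta T_{|i|}+b_i+\xi_i$, where $b_i$ comes from $f_0$ and $\xi_i$ from the errors. Put $d_i=\min(|i|a_0,1)$.

Summation by parts and $|T_j|\le1$ give $|b_i|\le2\beta h$. Also $|b_i-b_0|\le2\beta|i|n^{-1}\sum|a_j|$, and $\sum|a_j|\le(\sum|a_j|)^2\le CNa_0$. Thus $b_i-b_0=O(hd_i)$ uniformly in $i$.

From (1) and (4),
$$\xi_{i+1}-\xi_i=-2a_0\epsilon_{m+i}+\zeta_i,\qquad\operatorname{var}\zeta_i\le2Ca_0^3,\qquad\operatorname{var}\xi_i\le2Ca_0.\tag{12}$$
So $D_0-D_i$ has variance $O(a_0d_i)$. By (5), its mean is at least $c\Delta d_i/2$ for large $n$.

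By (4), $|1-T_i|\le(Cia_0)^{1/2}$. With (5), this shows that $1+T_i$ is bounded away from zero. Hence $D_0+D_i$ has mean bounded below by a positive constant, and variance $O(a_0)$.

The event $|D_i|\ge|D_0|$ requires $D_0-D_i\le0$ or $D_0+D_i\le0$. Normal tail bounds now give, for some $c'>0$ and all large $n$,
$$\Pr(n|\hat\tau-\tau|>R)\le2\sum_{i>R}e^{-c'i}+2ne^{-c'/a_0}.$$
The last term vanishes, so $n(\hat\tau-\tau)$ is tight.

For fixed $j$, (4) gives $a_j/a_0\to1$. For fixed $i>0$ we have $D_i+D_0\to2\Delta$ in probability, and (12) yields
$$\frac{D_i^2-D_0^2}{4a_0}=-\Delta(\epsilon_m+\dots+\epsilon_{m+i-1})-\frac{i\Delta^2}2+o_p(1).$$
For $D_{-i}$ the random term is $\Delta(\epsilon_{m-i}+\dots+\epsilon_{m-1})$. The finite-dimensional laws thus converge to those of $Z$. Its maximizer is almost surely unique, so tightness gives (2). □

**Proof of Lemma 2:** We use the notation of Lemma 4 and write $u=u_k$.

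*First variation.* Let $\tilde K=x^\gamma\tilde w$ be a competitor. Then $K^s=K+s(\tilde K-K)$ is a competitor for $0\le s\le1$. Let $P^s$ be the projection of $I(x>u)$ under $K^s$, with $u$ held fixed. By (3), the response of $K^s$ at $u$ is $P^s(0)$. Since $A_k$ is the maximum of $(-1)^kT$ on $[u_{k-1},u_{k+1}]$, for small $s$ we have
$$(-1)^kP^s(0)\le A_k(K^s)\le A_k(K)=(-1)^kP(0).$$
Differentiate the normal equation $\int(I(x>u)-P^s)\,q\,K^s=0$ at $s=0$. By (3), the derivative of $P^s(0)$ equals $\int qe(\tilde K-K)$. Therefore
$$\int_0^1x^\gamma g\,(\tilde w-w)\,dx\le0.\tag{13}$$

Let $a\in(0,1)$ and let $\eta$ be small. If $g>0$ on $(a,a+\eta)$, raise $w$ to $w(a-)$ on that interval; (13) shows that $w$ already equals $w(a-)$ there. If $g<0$ on $(a-\eta,a)$, lowering $w$ shows likewise that it equals $w(a+)$ there. As $g$ has finitely many zeros, $w$ is a step function, and it jumps only where $g$ passes from positive to negative. By Lemma 4, each jump in $(0,1)$ is at one of $u_1,\dots,u_{k-1}$ or at a zero of $e$ in $(u,1)$. It remains to exclude the latter.

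*The zeros of $P'$.* Let $\nu=-dw$ on $(0,1]$, including the mass $w(1-)>0$ at $1$. For absolutely continuous $F$ with $F(0)=0$,
$$\int_0^1wF'\,dx=\int F\,d\nu.\tag{14}$$
Take $F=x^{\gamma+1}re$, where $r\in\mathcal P_p$ and $r(u)=0$, so that $F$ is continuous at $u$. Since $e$ is orthogonal to $(\gamma+1)r+xr'$, we obtain
$$\int x^{\gamma+1}re\,d\nu=-\int xrP'\,d\mu.\tag{15}$$

For $r=q$, the right side vanishes by (3), and $qe$ vanishes at every atom of $\nu$ in $(0,1)$. Hence $e(1)=0$.

For $r=\ell_j$ with $j>k$, the left side now vanishes, and by (11) the right side is $-\lambda_ju_jP'(u_j)$. So $P'$ vanishes at $u_{k+1},\dots,u_p$.

Finally, $P$ vanishes at $z_1,\dots,z_k$. So $P'$ has zeros $y_j\in(z_j,z_{j+1})$ for $1\le j<k$, and $y_j<u_{j+1}$. This accounts for all $p-1$ zeros of $P'$.

*No jumps to the right of $u$.* It follows that $q$ is a constant multiple of $HP'$, where
$$H(x)=(x-u_1)\prod_{j=1}^{k-1}\frac{x-u_{j+1}}{x-y_j}.$$
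On $(u,1]$, each ratio in the product is positive and increasing. So is $x^\gamma(x-u_1)$, whose derivative is $x^{\gamma-1}((\gamma+1)(x-u_1)+u_1)$. Hence $(x^\gamma H)'>0$ there.

On $(u,1)$ we have $e'=-P'$, so $g=-\theta H\,(e^2)'$ for a constant $\theta$. Since $e(1)=0$, Lemma 4 shows that $g>0$ on $(u_p,1)$. Also $e^2$ decreases just to the left of $1$. Thus $\theta>0$.

Suppose $w$ jumps in $(u,1)$, and let $a$ be the last such jump. Then $e(a)=e(1)=0$, so
$$\int_a^1x^\gamma g\,dx=\theta\int_a^1(x^\gamma H)'e^2\,dx>0.$$
Raising $w$ to $w(a-)$ on $(a,1)$ contradicts (13). □

**Proof of Lemma 3:** We derive a differential equation for $q$ and then use an energy argument of Sonin's type. Scale $K$ so that $w=1$ on $(u_{k-1},1)$. On that interval $T'=-x^\gamma q$.

*The differential equation.* Define
$$\mathcal Mr=x^{-\gamma-1}\big(x^{\gamma+2}(1-x)r'\big)'=x(1-x)r''+(\gamma+2-(\gamma+3)x)r'.$$
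For $1\le j\le p$, apply (14) with $r=q/(x-u_j)$ and $F=x^{\gamma+2}(1-x)(rq'-qr')$. Here $F'=x^{\gamma+1}(r\mathcal Mq-q\mathcal Mr)$. The second term integrates to zero by (3), and the first is evaluated by (11). We get
$$\lambda_ju_jq'(u_j)\,\mathcal Mq(u_j)=\nu\{u_j\}\,u_j^{\gamma+2}(1-u_j)\,q'(u_j)^2.$$
So the residue $c_j$ of $\mathcal Mq/q$ at $u_j$ is nonnegative, and is zero for $j\ge k$. At infinity $\mathcal Mq/q\to-p(p+\gamma+2)$. Hence
$$\mathcal Mq-(\gamma+1)q=-Vq,\qquad V(x)=(p+1)(p+\gamma+1)-\sum_{j=1}^{k-1}\frac{c_j}{x-u_j}.\tag{16}$$

Define four functions according to the sign of $\gamma$:

| | $R$ | $Q$ | $v$ | $\phi$ |
|---|---|---|---|---|
| $0\le\gamma\le\frac12$ | $xq$ | $x^\gamma(1-x)R'$ | $V-\gamma/x$ | $x^{2\gamma-1}(1-x)$ |
| $-1<\gamma<0$ | $x^{\gamma+1}q$ | $x^{-\gamma}(1-x)R'$ | $x^{-\gamma}V$ | $x^{-\gamma-1}(1-x)$ |

In the first case $Q'=x^\gamma(\mathcal Mq-(\gamma+1)q+\gamma q/x)$. In the second, $Q'=\mathcal Mq-(\gamma+1)q$. By (16), in both cases we have $Q(1)=0$ and, on $(u_{k-1},1)$,
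$$Q'=vT',\qquad-QT'=\phi RR',\qquad\phi'<0.\tag{17}$$
The inequality $\phi'<0$ is the only place where $\gamma\le1/2$ is used.

Moreover, for $x>u_{k-1}$,
$$v'(x)=\int\frac{\omega(dy)}{(x-y)^2}\tag{18}$$
with $\omega$ a nonnegative measure on $(-\infty,0]\cup\{u_1,\dots,u_{k-1}\}$. This is immediate for $\gamma\ge0$. For $s=-\gamma\in(0,1)$ it follows from the identities
$$(x^s)'=\frac{\sin\pi s}\pi\int_0^\infty\frac{y^s\,dy}{(x+y)^2},\qquad\frac{x^s}{x-u_j}=\frac{u_j^s}{x-u_j}+\frac{\sin\pi s}\pi\int_0^\infty\frac{y^s\,dy}{(x+y)(u_j+y)}.$$

*Comparison of the two lobes.* Multiply $T$, $Q$ and $R$ by $(-1)^{k-1}$, which preserves (17). Now $R>0$ on $(u_{k-1},u_k)$, and across this interval $T$ decreases strictly from $A_{k-1}$ to $-A_k$. So there we may write $Q=\Psi(T)$, with $\Psi$ continuous on $[-A_k,A_{k-1}]$. By (17), $\Psi'(T(x))=v(x)$. By (18), $v$ is nondecreasing, so $\Psi$ is concave.

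We need three further facts about $\Psi$. First, $\Psi(A_{k-1})=Q(u_{k-1})>0$, because $R'(u_{k-1})>0$. Second, by (17), (18) and Lemma 5,
$$\Psi(0)=Q(t_k)=-\int_{t_k}^1vT'\,dx=\int_{t_k}^1v'T\,dx\le0.$$
Third, since $R$ vanishes at $u_{k-1}$ and $u_k$,
$$\int_{-A_k}^{A_{k-1}}\Psi(y)\,dy=\int_{u_{k-1}}^{u_k}\phi RR'\,dx=-\frac12\int_{u_{k-1}}^{u_k}\phi'R^2\,dx>0.$$

Concavity and the second fact give $\Psi(y)\le\Psi'(0)y$. The first fact then forces $\Psi'(0)>0$. By the third,
$$0<\tfrac12\Psi'(0)\,(A_{k-1}^2-A_k^2),$$
and so $A_k<A_{k-1}$. □
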